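\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\negl}{\mathrm{negl}}
\allowdisplaybreaks

\begin{document}
\title{Equilibrium Selection Can Disguise Strategic Transitivity\\ as Latent Homophily in a Dense Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether inference from a single network can be robust both to arbitrary equilibrium selection and to unobserved homophily. In dense networks it can lose essentially all power. Consider the logit model with normalized common friends and identical agents. For every $\delta>0$ we find fixed parameter values, with a large positive strategic coefficient, and a selection mechanism under which the pairwise stable network is within $\delta$ in total variation of a two-community blockmodel, for all large even $n$. A level-$\alpha$ test of no interaction that allows two latent types then has power at most $\alpha+\delta$. Selection is the cause: if the communities are chosen independently of the shocks, the distance tends to one. We also construct a logit confidence set with finite-sample coverage under arbitrary selection and any specified bounded class of latent heterogeneity. With finitely many latent types and a density scale $\sqrt{\log n/n}\ll\rho\ll1/\log n$, it asymptotically reveals the sign of the strategic coefficient on networks whose common-friend counts are $O(n\rho^2)$.
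\end{abstract}

\section{Introduction}

Two people with many common friends are unusually likely to be friends. They may value the common friends, or they may belong to a group that the researcher does not see. Under the first explanation, transitivity, a policy that creates some links creates others. Under the second, latent homophily, it does not. Separating the two is a central problem in the econometrics of networks, and the available data are often one network observed once.

Gao and Li (2026) show that finite-sample inference on transitivity is possible with such data, however the equilibrium is selected. Their procedure needs the unobserved part of the link surplus to be independent across pairs, up to a common shock, and they report undercoverage when it has a block structure. Blocks are exactly what latent homophily produces. One would therefore like a procedure that keeps their robustness to selection, allows latent groups, and still detects transitivity.

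This paper shows that no such procedure can be guaranteed in the dense version of their model, and gives one for a range of vanishing densities. The model is
\[
Y_{ij}=\ind\{\log\rho+h_{ij}+\gamma X_{ij}\geq\varepsilon_{ij}\},
\]
where $X_{ij}$ is a normalized count of common friends, $h_{ij}$ collects observed and latent exogenous terms, $\varepsilon_{ij}$ is logistic, and $\rho$ sets the density.

The main result (Theorem~\ref{thm:main}) concerns $\rho=1$ and identical agents. With strong transitivity, the agents can split into two communities in exponentially many ways. We show that, at suitable fixed parameter values, the split can be chosen as a function of the shocks so that the equilibrium has nearly the same distribution as a blockmodel with two latent types and $\gamma=0$. The distance is total variation, so the conclusion applies to every statistic of the network. It can be made smaller than any given $\delta>0$ by taking $\gamma$ large, independently of $n$.

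This is stronger than the familiar statement that the two models have the same graph limit. They differ at second order: with a fixed split, links respond to chance variation in common friends, and this variation carries information of order $n$. Indeed, if the split does not depend on the shocks, the two models can be told apart with vanishing error (Proposition~\ref{prop:exo}). But the choice of a split also carries information of order $n$, and a selection mechanism can spend it on erasing the evidence.

The main device is \emph{compensation}. Within a community, only the upper tail of a pair's shock affects the equilibrium, and between communities only the lower tail does. We reweight the relevant tails so that the equilibrium becomes a blockmodel. We then distort the irrelevant tails so that, averaged over splits, the shocks are again independent and logistic. This is feasible as long as the shocks do not reveal which pairs share a community, and most of the proof shows that they do not.

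The same comparison of information suggests a remedy. When the density vanishes, chance variation in common friends carries information of order $n/\rho$, while finitely many latent types still carry order $n$. We construct a confidence set with finite-sample coverage under arbitrary selection and any specified bounded class for $h$ (Theorem~\ref{thm:valid}). If $n\rho^2\gg\log n$ and the class has metric entropy $o(n/(\rho\log n))$, the set asymptotically reveals the sign of $\gamma$ whenever the observed $X_{ij}$ are bounded (Theorem~\ref{thm:sign}). At $\rho=1$, the main result shows that this entropy condition is sharp up to the logarithm.

\subsubsection*{Related Literature}

The closest paper is Gao and Li (2026), whose selection framework we keep. Gao, Li, and Xu (2026) add individual fixed effects, and Pelican and Graham (2022) test for strategic interaction with degree heterogeneity and observed groups. Zeleneev (2026) allows nonparametric latent homophily without interaction. Dano, Graham, and Sbai Sassi (2026) separate transitivity from unrestricted pair effects by observing a network over time. They note that unrestricted pair effects can explain any single network. Our impossibility result needs only two latent types. Peixoto (2022) separates triadic closure from blocks in one network, by Bayesian methods in a fully specified generative model where selection does not arise.

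Chatterjee and Diaconis (2013) and Mele (2017) show that dense exponential random graphs can share their limit with independent-link models. That does not make them indistinguishable, and centered triangle counts can detect finer differences (Bubeck, Ding, Eldan, and R\'acz, 2016). Bresler, Guo, and Polyanskiy (2023) remove triangle dependence from a random graph, in total variation, by altering its edges. Here no edge may be altered: the output must be an exact equilibrium for the given shocks.

Several tools are borrowed. Choosing an index from a posterior to simulate a target law goes back to Wyner (1975); see Cuff (2013). Those arguments use independent candidates, whereas our equilibria share their shocks, which is why compensation is needed. We replace thresholds by random rules as in Kempe, Kleinberg, and Tardos (2003), using Bernstein polynomials in the spirit of Keane and O'Brien (1994). The coverage argument combines the upper probability bound of Tamer (2003), which has product form in logit games (Koh, 2022), with universal inference (Wasserman, Ramdas, and Balakrishnan, 2020; Kaido and Zhang, 2025). The random ordering in Section~\ref{sec:inf} follows the entropy method of Radhakrishnan (1997).

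Section~\ref{sec:model} gives the model and the main result. Section~\ref{sec:con} constructs the selection mechanism. Section~\ref{sec:inf} develops the confidence set, and Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{Model and Identification}\label{sec:model}

\subsection{Model Setup and Assumptions}

There are $n$ agents. A dyad is an unordered pair $e=ij$, and we identify a network $y$ with its set of links. Put $N=n-2$. For a known scale $\rho=\rho_n\in(0,1]$, the observed network solves
\begin{equation}\label{eq:model}
Y_e=\ind\{\log\rho+h_{0,e}+\gamma_0X_e(Y)\geq\varepsilon_e\},\qquad X_{ij}(y)=\frac{1}{N\rho^2}\sum_{l\neq i,j}y_{il}y_{jl}.
\end{equation}
This is pairwise stability with transfers. With $\rho=1$ and $h_{0,ij}=Z_{ij}'\beta_0$, it is the specification in the simulations of Gao and Li (2026).

\begin{assumption}[Parameter Space]\label{a:model}
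Equation \eqref{eq:model} holds almost surely for some $\theta_0=(h_0,\gamma_0)\in\Theta=\mathcal H\times[-B,B]$. Here $B\geq1$ is fixed and $\mathcal H$ is a known set of arrays with entries in $[-B,B]$.
\end{assumption}

\begin{assumption}[Logistic Shocks]\label{a:iid}
The $\varepsilon_e$ are independent, have the standard logistic CDF $F$, and are independent of $h_0$.
\end{assumption}

We write $U_e=F(\varepsilon_e)$, so that the $U_e$ are independent and uniform under the true law $\Prob$. A \emph{selection mechanism} maps $U$ and an independent randomization device to a solution of \eqref{eq:model}. Solutions exist because the game has a potential, which is linear in the links and the number of triangles. Under every mechanism, conditional on $h_0$,
\begin{equation}\label{eq:upper}
\Prob(Y=y)\leq L(y;\theta_0),\qquad L(y;\theta)=\prod_eq_e^{y_e}(1-q_e)^{1-y_e},
\end{equation}
where $q_e=F(\log\rho+h_e+\gamma X_e(y))$. The reason is that $L(y;\theta_0)$ is the probability that $y$ is a solution.

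\subsection{Observational Equivalence in Dense Networks}

Let $\rho=1$ and let $n$ be even. A \emph{split} is a vector $\sigma\in\{-1,1\}^n$ with $\sum_i\sigma_i=0$. Under $\mu_\sigma$, links are independent, with probability $p_1$ within communities and $p_0$ between them. The \emph{blockmodel} $\mathsf B_n(p_0,p_1)$ is the average of $\mu_\sigma$ over splits. It is model \eqref{eq:model} with $\gamma_0=0$ and two latent types.

Under $\mu_\sigma$, the statistic $X_e$ is close to $x_1=(p_0^2+p_1^2)/2$ within communities and to $x_0=p_0p_1$ between them. Solving $p_s=F(b+\gamma x_s)$ for $s=0,1$ gives
\begin{equation}\label{eq:par}
\gamma=\frac{2\{F^{-1}(p_1)-F^{-1}(p_0)\}}{(p_1-p_0)^2},\qquad b=F^{-1}(p_0)-\gamma p_0p_1 .
\end{equation}
The \emph{homogeneous game} is \eqref{eq:model} with $h_0\equiv b$ and $\gamma_0=\gamma$.

\begin{thm}[Disguise by Selection]\label{thm:main}
For every $\delta>0$ there is $\eta_0>0$ with the following property. Fix $\eta\in(0,\eta_0)$ and $p_0,\,1-p_1\in[\eta,2\eta]$, and define $(b,\gamma)$ by \eqref{eq:par}. Under Assumption~\ref{a:iid}, for all sufficiently large even $n$, the homogeneous game has a selection mechanism such that
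\[
\TV\big(\mathrm{Law}(Y),\ \mathsf B_n(p_0,p_1)\big)\leq\delta .
\]
\end{thm}

The parameters do not vary with $n$. They form a two-parameter family on which $\gamma$ is about $4\log(1/\eta)$.

\begin{cor}[Limits of Robust Inference]\label{cor:lim}
Take $\delta<1$ and the parameters of Theorem~\ref{thm:main}, and let $n$ be large and even.
\begin{itemize}
\item[(i)] A test that has level $\alpha$ under the blockmodel has power at most $\alpha+\delta$ against the homogeneous game under some selection mechanism.
\item[(ii)] Suppose a confidence set for $\gamma_0$ has coverage $1-\alpha$ under the blockmodel, and in the homogeneous game under every mechanism. On blockmodel data it contains both $0$ and $\gamma$ with probability at least $1-2\alpha-\delta$.
\item[(iii)] No estimator of $\gamma_0$ is consistent both under the blockmodel and in the homogeneous game under every sequence of mechanisms.
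\end{itemize}
\end{cor}

Part (ii) matters even if actual selection is benign. It restricts what a robust procedure can report when there is no interaction at all.

Call a dyad \emph{unusual} in $y$ if it is an absent within-community link or a present between-community link. Let $\mathcal Y_\sigma$ be the set of networks in which every agent has at most $3\eta n$ unusual dyads.

\begin{prop}[Shock-Independent Splits]\label{prop:exo}
Take parameters as in Theorem~\ref{thm:main}, with $\eta$ small, and let $\sigma$ be a split independent of $U$. The homogeneous game has selection mechanisms with $\Prob(Y\in\mathcal Y_\sigma)\to1$. Under each of them, $\TV(\mathrm{Law}(Y),\mathsf B_n(p_0,p_1))\to1$.
\end{prop}

Thus Theorem~\ref{thm:main} does not arise because link probabilities are near $0$ and $1$. It arises because the split may depend on the shocks.

\section{Construction of the Selection Mechanism}\label{sec:con}

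The following conventions apply to this section and its proofs. The letters $C,c>0$ denote absolute constants. The letter $A$ denotes a number at most $C\log^C(1/\eta)$, and $\kappa$ a number at most $C\eta^c$. All four may change from line to line, so $A\kappa$ and $\sqrt\kappa$ are again written $\kappa$. We take $\eta$ small and then $n$ large. A quantity is \emph{negligible}, written $\negl$, if it is at most $\exp(-n^c)$. Bounds on $L^r$ norms $\|\cdot\|_r$ are asserted for $2\leq r\leq n^c$. Norms of functions on $[0,1]$ are written $|\cdot|_2$ and $|\cdot|_\infty$.

\subsection{The Least Equilibrium for a Given Split}

Fix $\sigma$ and drop it from the notation. Let $(p_e,x_e)$ be $(p_1,x_1)$ or $(p_0,x_0)$, according to the type of $e$. We first replace $G(x)=F(b+\gamma x)$ by a nearly flat function that matches it locally.

\begin{lem}[Local Replacement]\label{lem:g}
There are an integer $k\leq A$ and numbers $z_{e,0}\leq\dots\leq z_{e,k}$ in $[p_e-\eta/2,p_e+\eta/2]$, depending only on the type of $e$, such that
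\[
g_e(x)=\sum_{m=0}^kz_{e,m}\binom kmx^m(1-x)^{k-m}
\]
and its first five derivatives agree with those of $G$ at $x_e$. On $[0,1]$, $g_e'\geq c\eta$ and the first three derivatives of $g_e$ are at most $\eta A$ in absolute value.
\end{lem}

Let $Y^\sigma(U)$ be the least solution of the auxiliary game $y_e=\ind\{U_e\leq g_e(X_e(y))\}$. Let $L^g(y)$ be the probability that $y$ solves this game. Given that it does, let $\Gamma(y,E)$ be the probability that $y$ is reached by starting from $y\cap E$ and repeatedly adding profitable links. With $\Gamma(y)=\Gamma(y,\varnothing)$,
\[
\Prob(Y^\sigma=y)=L^g(y)\Gamma(y)\geq(\eta/2)^{n^2}.
\]
We do not evaluate $\Gamma$. It is enough that it varies slowly.

\begin{lem}[The Selection Factor]\label{lem:gamma}
Suppose every agent has at most $4\eta n$ between-community links in $y$. For all $y'\subset y$ and all $E$,
\[
|\log\Gamma(y)-\log\Gamma(y')|\leq\kappa|y\setminus y'|/n,\qquad 0\leq\log\Gamma(y,E)-\log\Gamma(y)\leq\kappa|E|/n .
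\]
\end{lem}

\subsection{The Reweighted Shock Distribution}

Define the density
\begin{equation}\label{eq:W}
W^\sigma(U)=\frac{\mu_\sigma(Y^\sigma(U))}{L^g(Y^\sigma(U))\,\Gamma(Y^\sigma(U))}
\end{equation}
and the law $\nu=W^\sigma\,\Prob$. Under $\nu$, the network $Y^\sigma$ has exactly the law $\mu_\sigma$. Norms in this subsection are taken under $\nu$. For a set $S$ of dyads and $e\notin S$, let $1+t_{e|S}$ be the conditional density of $U_e$ given $U_S$ under $\nu$. We call $t_{e|S}$ a \emph{tilt}.

\begin{lem}[One Dyad]\label{lem:dyad}
The tilt $t_{e|S}$ is constant on each side of $[p_e-\eta/2,p_e+\eta/2]$. Moreover,
\[
\big\|\,|t_{e|S}|_\infty\big\|_r\leq Ar^{3/2}n^{-1/2},\qquad\E_\nu|t_{e|S}|_2^2\leq\kappa/n .
\]
\end{lem}

Write $P_1\lhd P_2$ if for each fixed $m$, once $\eta$ is small enough,
\[
P_1(dP_1/dP_2>x)\leq C_mx^{-m}+\negl\quad\text{for all }x\geq1,
\]
where $C_m$ depends only on $m$. Let $J=\{j,j'\}$ be two agents in different communities, and let $E_J$ be the set of dyads meeting $J$. Define $W'$ as in \eqref{eq:W} for the game among the other agents, with the same $g_e$ and $N$. Put $\nu'=W'\Prob$. Exchanging the communities of $j$ and $j'$ leaves $W'$ unchanged.

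\begin{lem}[One Pair of Agents]\label{lem:pair}
(i) $\nu\lhd\nu'$ and $\nu'\lhd\nu$.

\noindent(ii) There is a law $\nu''=W''\Prob$ with $\nu\lhd\nu''$, $\nu''\lhd\nu$ and $|\log(W^\sigma/W'')|\leq n^3$, such that
\[
\nu\big(|\log(W^\sigma/W'')|>x\big)\leq Ce^{-x^2/\kappa}+\negl\quad\text{for all }x>0.
\]
Its tilts satisfy $\big\|\,|t''_{e|S}|_\infty\big\|_r\leq\kappa\sqrt{r/n}$ for $e\in E_J$.
\end{lem}

Summing Lemma~\ref{lem:dyad} over $E_J$ bounds the squared tilts with moments of order $r^3$. We need order $r$, that is, exponential tails.

\begin{lem}[Tilts along a Row]\label{lem:row}
For $R\subset E_J\setminus S$, let $\Xi(S,R)$ be the supremum of $\sum_{e\in R}w_e|t_{e|S}|_2^2$ over weights $w_e\geq0$ with $\sum_ew_e^{10}\leq n$. Then $\|\Xi(S,R)\|_r\leq\kappa r(|R|/n)^{1/10}$.
\end{lem}

\subsection{Compensation}\label{sub:comp}

Partition the agents into $n/2$ pairs. Let $\sigma$ be uniform over the splits that separate every pair, and let $\sigma^J$ be $\sigma$ with pair $J$ exchanged. Give a dyad type $s=1$ if it lies within a community and type $s=0$ otherwise. Its \emph{free interval} is $I_1=[0,2/3]$ or $I_0=[1/3,1]$. Moving $U_e$ inside its free interval changes neither $Y^\sigma$ nor $W^\sigma$.

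We define a joint law $Q$ for $(\sigma,U)$ by drawing the shocks one at a time. The $n/2$ dyads inside pairs come first, and the rest follow in a uniformly random order. Let $\mathcal F_t$ be generated by the first $t$ dyads and their shocks. At a given step, let $S$ be the set already drawn, $e$ the next dyad, and $\pi$ the posterior of $\sigma$. Given $\sigma$, draw $U_e$ from the density
\begin{equation}\label{eq:step}
(1+t^\sigma_{e|S})(1+c_s),
\end{equation}
where $s$ is the type of $e$ under $\sigma$. The \emph{compensation} $c_s$ is supported on $I_s$ and integrates to zero.

To choose it, note that $\bar t=\sum_\sigma\pi(\sigma)t^\sigma_{e|S}$ integrates to zero and is constant on the middle third of $[0,1]$. Let $d_1=-\bar t$ on the lower third and $d_0=-\bar t$ on the upper third. Extend each by the constant on the middle third that makes its integral zero, and by zero elsewhere. Then $d_0+d_1=-\bar t$. Set
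\[
c_s=d_s/m_s,\qquad m_s=\sum_{\sigma:\,e\text{ has type }s}\pi(\sigma)\big(1+t^\sigma_{e|S}(1/2)\big).
\]
The posterior average of \eqref{eq:step} is now $1+\bar t+d_0+d_1=1$. An observer who does not know $\sigma$ sees an exactly uniform shock.

This requires that neither type of $e$ be too unlikely. Put $a_J=\sum_\sigma\min\{\pi(\sigma),\pi(\sigma^J)\}$. For a dyad between $J$ and another pair, each type has posterior probability at least $a_J/2$. Fix a constant $M>1$. We say that the construction \emph{stops} as soon as
\begin{equation}\label{eq:stop}
\frac2n\sum_Ja_J^{-20}>M\qquad\text{or}\qquad\max_{e\notin S}\sum_\sigma\pi(\sigma)|t^\sigma_{e|S}|_\infty>n^{-0.4}.
\end{equation}
After stopping, and on the dyads inside pairs, we use $c_0=c_1=0$. Before stopping, $a_J\geq n^{-0.1}$. For a dyad meeting pair $K$ we then have $m_s\geq a_K/4$, and hence
\begin{equation}\label{eq:c}
|c_s|_\infty\leq4n^{-0.3},\qquad|c_s|_2^2\leq Ca_K^{-2}|\bar t|_2^2 .
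\end{equation}
In particular, \eqref{eq:step} is a density.

\begin{lem}[Compensation Succeeds]\label{lem:comp}
Under $Q$, conditional on $\sigma$, the network $Y^\sigma(U)$ has law $\mu_\sigma$. For each $M$, once $\eta$ is small enough, the marginal law $Q_U$ of the shocks satisfies $\TV(Q_U,\Prob)\leq C/M+\kappa$.
\end{lem}

The selection mechanism observes the true shocks, draws $\sigma$ from $Q(\sigma\mid U)$, and selects $Y^\sigma(U)$ if it is an equilibrium of the homogeneous game. Otherwise it selects that game's least equilibrium.

\section{Finite-Sample Inference with Latent Heterogeneity}\label{sec:inf}

We return to general $\rho$ and $\mathcal H$, and condition on $h_0$. Constants may now depend on $B$ and $\gamma_0$.

\subsection{The Confidence Set and its Validity}

We compare the bound \eqref{eq:upper} with a probability distribution in which links respond only to earlier links. Let $\omega$ be a uniformly random ordering of the agents. For a dyad $ij$, let $m$ be the number of agents preceding both $i$ and $j$. With $m_0=\lceil30\rho^{-2}\log n\rceil$, define
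\[
\widetilde X_{ij}=\frac{\ind\{m\geq m_0\}}{\Pr_\omega(m\geq m_0)}\min\Big\{2B,\ \frac1{m\rho^2}\sum_{l\text{ preceding }i,j}y_{il}y_{jl}\Big\},
\]
read as zero when $m<m_0$. Let $\Pi_{\theta,\omega}(y)$ be $L(y;\theta)$ with $\widetilde X$ in place of $X$. It is a probability mass function, because the dyads can be generated in the order of their earlier endpoints.

Let $H_n$ be the logarithm of the covering number of $\mathcal H$ in the maximum norm at radius $n^{-2}$. Choose a set $\mathcal N$ of parameters, with entries in $[-B,B]$, that comes within $Cn^{-2}$ of every convex combination of two points of $\Theta$. We can take $\log|\mathcal N|\leq2H_n+C\log n$. Let $\Pi$ be the average of $\Pi_{\theta,\omega}$ over $\omega$ and $\theta\in\mathcal N$, and define
\[
\widehat{\mathcal C}_n(1-\alpha)=\{\theta\in\Theta:\ L(Y;\theta)\geq\alpha\,\Pi(Y)\}.
\]

\begin{thm}[Finite-Sample Coverage]\label{thm:valid}
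Under Assumptions~\ref{a:model}--\ref{a:iid}, for every $n\geq3$ and every selection mechanism, $\Prob(\theta_0\in\widehat{\mathcal C}_n(1-\alpha))\geq1-\alpha$.
\end{thm}

\subsection{Sign Revelation}

Let $\mathcal S=\{y:\max_eX_e(y)\leq B\}$, and suppose that
\begin{equation}\label{eq:rates}
n\rho^2/\log n\to\infty,\qquad H_n\,\rho\log n/n\to0 .
\end{equation}
Power comes from two facts. The sequential model fits almost as well as $L$ when $\gamma$ is small, and no mechanism can remove the chance variation in common friends.

\begin{lem}[Sequential Approximation]\label{lem:seq}
Under \eqref{eq:rates}, for large $n$, all $y\in\mathcal S$ and all $\theta$ with entries in $[-B,B]$,
\[
\log\E_\omega\Pi_{\theta,\omega}(y)\geq\log L(y;\theta)-C\gamma^2n\log n/\rho-1 .
\]
\end{lem}

\begin{lem}[Dispersion of Common Friends]\label{lem:disp}
Let Assumptions~\ref{a:model}--\ref{a:iid} and \eqref{eq:rates} hold, with $\gamma_0\neq0$ fixed. Under any selection mechanism, with probability tending to one, either $Y\notin\mathcal S$ or
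\[
\sum_e\big(\gamma_0X_e(Y)+h_{0,e}-h_e\big)^2\geq cn/\rho^2
\]
for every convex combination $h$ of two elements of $\mathcal H$.
\end{lem}

\begin{thm}[Sign Revelation]\label{thm:sign}
Let Assumptions~\ref{a:model}--\ref{a:iid} and \eqref{eq:rates} hold, with $\gamma_0\neq0$ and $\alpha\in(0,1)$ fixed. Under any sequence of selection mechanisms,
\[
\Prob\Big(Y\in\mathcal S\text{ and }\widehat{\mathcal C}_n(1-\alpha)\text{ contains some }(h,\gamma)\text{ with }\gamma\gamma_0\leq0\Big)\to0 .
\]
\end{thm}

With finitely many latent types and a linear index in bounded covariates, $H_n=O(n)$, so the entropy condition holds when $\rho\log n\to0$. Bounded individual effects, factors of fixed rank and Euclidean latent positions of fixed dimension have $H_n=O(n\log n)$, so it holds when $\rho\log^2n\to0$. By Corollary~\ref{cor:lim}, for large $B$ no valid procedure has this power at $\rho=1$ with two latent types. Hence $H_n\rho=o(n/\log n)$ cannot be weakened to $H_n\rho=O(n)$.

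\begin{rem}[The Event $\mathcal S$]
The event $Y\in\mathcal S$ is observable, and it always holds when $\rho=1$. When $\rho\to0$ it says that the network is as sparse as the scaling presumes, which a mechanism could violate by selecting the complete graph. For $\gamma_0>0$, the least equilibrium lies in $\mathcal S$ with probability tending to one if $h_0\leq\bar h$ and $\exp(\bar h+\gamma_0p^2)<p<\sqrt B$ for some constants $\bar h,p$. In that case best responses map the subgraphs of $\{e:U_e\leq p\rho\}$ into themselves.
\end{rem}

\section{Conclusion}\label{sec:end}

In a dense network, equilibrium selection can make strong transitivity among identical agents nearly indistinguishable from latent homophily. A researcher who allows latent groups and wants guaranteed power must then restrict selection or the parameter space. Over a range of vanishing densities, the sign of the strategic effect can be learned under both kinds of robustness.

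Some questions remain open. Theorem~\ref{thm:main} gives a distance $\delta$ at fixed parameters, and we do not know whether that distance can be sent to zero with $n$. Densities between $1/\log n$ and a constant are not covered. Neither the mechanism nor the confidence set is claimed to be computable in polynomial time.

\section*{Appendix: Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:g}}]
Within $c/\gamma$ of $x_e$, we have $G'\asymp\eta\gamma$, and the first seven derivatives of $G$ are at most $\eta A$. So there is a function $\widetilde G$ on $[0,1]$ that equals $G$ near $x_e$, takes values within $\eta/4$ of $p_e$, has $\widetilde G'\geq\eta/10$, and has seven derivatives bounded by $\eta A$.

Let $\mathcal B_k$ be the Bernstein operator. It satisfies $|(\mathcal B_kf-f)^{(m)}|_\infty\leq C_m\|f\|_{C^{m+2}}/k$ (Floater, 2005). It maps polynomials of degree at most five to themselves, and there it equals the identity plus $O(1/k)$. We can therefore find such a polynomial $P$, with coefficients at most $\eta A/k$, for which $g_e=\mathcal B_k(\widetilde G+P)$ matches $G$ to order five at $x_e$. For a large enough $k\leq A$, the function $\widetilde G+P$ has derivative at least $\eta/20$ and values within $\eta/2$ of $p_e$. Take $z_{e,m}=(\widetilde G+P)(m/k)$. The derivative bounds pass to $g_e$.
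\end{proof}

The next proofs use three preliminaries. Until the proof of Lemma~\ref{lem:comp} we write $Y=Y^\sigma$, $W=W^\sigma$, $\mu=\mu_\sigma$ and $\mathcal Y=\mathcal Y_\sigma$.

\medskip\noindent\textbf{Change of measure.} With $D=dP_1/dP_2$, every event satisfies $P_1(\mathcal E)\leq xP_2(\mathcal E)+P_1(D>x)$. So $P_1\lhd P_2$ implies
\begin{equation}\label{eq:R1}
P_1(\mathcal E)\leq CP_2(\mathcal E)^{1/2}+\negl .
\end{equation}
It follows that $\lhd$ is transitive. It also follows that a variable bounded by a power of $n$ has $L^r(P_1)$ norm at most $C$ times its $L^{4r}(P_2)$ norm, plus $\negl$.

Let $D_t$ be the density along a filtration. The event $\mathcal E=\{\sup_tD_t>x^2\}$ has $P_2(\mathcal E)\leq x^{-2}P_1(\mathcal E)$. Hence, for $x>1$,
\begin{equation}\label{eq:R2}
P_1(\sup\nolimits_tD_t>x^2)\leq P_1(D>x)/(1-1/x).
\end{equation}

\medskip\noindent\textbf{Sampling rules.} Let each dyad $e$ independently draw a uniform number $V_e$ and a list of $k$ independent uniform agents outside $e$. Its \emph{rule} is true at $y$ if $V_e\leq z_{e,m}$, where $m$ entries of the list are common friends of $e$ in $y$. The rule is monotone in $y$ and is true with probability $g_e(X_e(y))$.

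Consider any process that only adds links. Suppose an absent dyad last failed at threshold $q$ and now faces $q'\geq q$. It is added with conditional probability $(q'-q)/(1-q)$, independently across dyads, whether we use rules or the shocks $U_e$. So $\Gamma(y,E)$ can be computed with rules. So can the joint law of $Y$ and the least equilibrium with a fixed set of dyads forced absent, or forced present.

Call $e$ \emph{responsive} if $z_{e,0}<V_e\leq z_{e,k}$. A responsive dyad and its list form a \emph{mark} at $e$. The \emph{sides} of the mark are the dyads joining an endpoint of $e$ to a listed agent. Write $f\to e$ if $f$ is such a side. Put $\lambda_e=2$ if $e$ is unusual in $y$, and $\lambda_e=2\eta$ otherwise.

The event $Y=y$ is preserved when the rule of $e$ is replaced by the constant rule $y_e$. That rule has prior probability at least $\eta/\lambda_e$, and a given mark has prior probability at most $\eta N^{-k}$. Given $Y=y$ and the other rules, the odds of a given mark against no mark are thus at most $\lambda_eN^{-k}$. Hence the marks are stochastically dominated by independent Poisson counts with means $\lambda_eN^{-k}$. This holds under $\nu$ too, since $W$ is a function of $Y$.

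Put $\mathsf M(f,e)=2k\lambda_e/N$ if $e$ and $f$ share exactly one agent, and $\mathsf M(f,e)=0$ otherwise. If each agent has at most $4\eta n$ unusual dyads, the rows of $\mathsf M$ sum to at most $\kappa$ and its entries are at most $A/n$. Therefore
\begin{equation}\label{eq:M}
\sum_{t\geq1}\mathsf M^t(f,e)\leq A/n,\qquad\sum_{t\geq2}\mathsf M^t(f,e)\leq\kappa/n .
\end{equation}

\medskip\noindent\textbf{The explicit part of the likelihood.} Let
\[
\ell_e(v,x)=v\log\frac{g_e(x)}{p_e}+(1-v)\log\frac{1-g_e(x)}{1-p_e},\qquad\Psi(y)=\sum_e\ell_e(y_e,X_e(y)).
\]
Then $-\log W=\Psi(Y)+\log\Gamma(Y)$. We have $|\ell_e|\leq1$ and $\ell_e(v,x_e)=0$. The first three $x$-derivatives are at most $A$, and at most $\kappa$ when $v$ is the usual value. The mean $\bar\ell_e(x)=\E_\mu\ell_e(y_e,x)$ has three derivatives bounded by $\kappa$, and $\bar\ell_e'(x_e)=0$.

Let $\partial_e$ be the difference between $y_e=1$ and $y_e=0$. For $e\neq f$,
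\begin{equation}\label{eq:second}
|\partial_e\partial_f\Psi|\leq A/n\ \text{ if $e,f$ share an agent},\qquad|\partial_e\partial_f\Psi|\leq A/n^2\ \text{ otherwise}.
\end{equation}
In the first case, the three dyads of the triangle contribute $A/n$ each, and at most $n$ others contribute $A/n^2$ each. In the second case, four dyads contribute $A/n^2$ each.

Under $\mu$, the variable $X_d-x_d$ is independent of $y_d$ and has mean and second moment $O(1/n)$. By Taylor's formula, the term $d=e$ in $\partial_e\Psi$ has mean $O(A/n)$. Each of the $2N$ adjacent terms has mean at most $|\E\bar\ell_d'(X_d)|/N+A/n^2\leq A/n^2$ in absolute value. With \eqref{eq:second} and the bounded differences inequality,
\begin{equation}\label{eq:first}
|\E_\mu\partial_e\Psi|\leq A/n,\qquad\|\partial_e\Psi\|_{L^r(\mu)}\leq A\sqrt{r/n}.
\end{equation}
The same bounds hold for the function $\Psi'$ of the game without $J$.

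\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gamma}}]
Draw the rules of the links of $y$ independently, each conditioned to be true at $y$. Only links of $y$ carry marks here, so \eqref{eq:M} applies with $\mathsf M$ restricted to $y$.

We claim that if growth from $E\cup E'$ reaches $y$ but growth from $E$ does not, then some link of $E'$ lies on a directed cycle. Every unreached link has an unreached side. Take a strongly connected component of the unreached links that no arc from another unreached link enters. Each of its links lies on a cycle. If the component avoided $E'$, none of its links could be the first to be added in the growth from $E\cup E'$. This proves the claim.

Condition on growth from $E\cup\{f\}$ reaching $y$. This event is preserved when a rule is made constantly true, so the Poisson domination holds. A cycle passes through $f$ with probability at most $\sum_{t\geq2}\mathsf M^t(f,f)\leq\kappa/n$. Adding the elements of $E$ one at a time gives the second assertion.

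It remains to compare $\Gamma(y,\{f\})$ with $\Gamma(y\setminus f)$. Give each link an independent second rule, conditioned to be true at $y\setminus f$, and use it when the first rule is false there. The resulting rules have the law that defines $\Gamma(y\setminus f)$. Let $E'=\{d:f\to d\}$ under the first rules. Let $\mathcal A$ be the event that growth from $E'\cup\{f\}$ reaches $y$. Rules outside $E'$ are unchanged and do not involve $f$, so success in either system implies $\mathcal A$.

Given $\mathcal A$, the first and second marks together are dominated by Poisson counts with means $2\lambda_eN^{-k}$. By the claim, failure in either system requires a cycle through some $d$ that has a mark with side $f$. The arc into $d$ uses either another mark or that one. The conditional probability is therefore at most
\[
\sum_d\mathsf M(f,d)\Big[\sum_{t\geq2}\mathsf M^t(d,d)+2k\max_{d'}\sum_{t\geq1}\mathsf M^t(d,d')\Big]\leq\kappa/n .
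\]
Both quantities thus lie between $(1-\kappa/n)\Pr(\mathcal A)$ and $\Pr(\mathcal A)$. Delete the links of $y\setminus y'$ one at a time.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dyad}}]
Let $Y^0\subset Y^1$ be the least equilibria with $e$ forced absent and present. Then $Y=Y^1$ if $U_e\leq g_e(X_e(Y^0))$, and $Y=Y^0$ otherwise. So the tilt $t^*$ of $U_e$ given all other shocks has a single jump, within $\eta/2$ of $p_e$. It integrates to zero, so $|t^*|_\infty\leq2/\eta$ and $|t^*|_2^2\leq C\eta|t^*|_\infty^2$. Since $t_{e|S}=\E_\nu[t^*\mid U_S]$, it suffices to bound $|t^*|_\infty$.

Let $\Delta$ be the jump of $\log W$, and let $\mathcal C=Y^1\setminus Y^0$. Every dyad of $\mathcal C$ can be reached from $e$ along arcs. Given $Y\in\mathcal Y$, the size $|\mathcal C|$ is dominated by the total progeny of a Poisson branching process with mean $\kappa$. Its $L^r$ norm is thus at most $Cr$. Outside a negligible event, $Y\in\mathcal Y$ and $|\mathcal C|\leq n^{0.1}$. There, Lemma~\ref{lem:gamma} and \eqref{eq:second} give
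\[
|\Delta|\leq|\mathcal C|\max_{f\in\mathcal C}|\partial_f\Psi(Y)|+A|\mathcal C|^2/n .
\]
Let $\mathsf K$ be the simple random walk kernel on adjacent dyads. It does not depend on $Y$, and $\mathsf M\leq A\mathsf K$. By Cauchy--Schwarz and \eqref{eq:first},
\begin{align*}
\E_\nu\Big[\sum_{f\in\mathcal C}|\partial_f\Psi|^{2r};Y\in\mathcal Y\Big]
&\leq\sum_{t\geq0}\E_\mu\Big[\sum_f\mathsf M^t(e,f)|\partial_f\Psi|^{2r};\mathcal Y\Big]\\
&\leq\sum_{t\geq0}(\kappa A)^{t/2}\Big(\sum_f\mathsf K^t(e,f)\E_\mu|\partial_f\Psi|^{4r}\Big)^{1/2}\leq\big(A\sqrt{r/n}\big)^{2r}.
\end{align*}
Hence $\Delta$ has $L^r$ norm at most $Ar^{3/2}n^{-1/2}$ off the negligible event. In particular, $|\Delta|>1$ has negligible probability. When $|\Delta|\leq1$, we have $|t^*|_\infty\leq2|\Delta|$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair}}]
Let $Y'\subset Y$ be the least equilibrium with $E_J$ forced absent, and put
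\[
\Lambda=\log(W'/W)=\Psi(Y)-\Psi'(Y')+\log\Gamma(Y)-\log\Gamma(Y').
\]
This is a function of $(Y',Y)$, so Steps 1--3 may use sampling rules. Let $\mathcal C=Y\setminus(Y'\cup E_J)$. Call a dyad outside $E_J$ \emph{frozen} if it lies in $\mathcal C$ or is a side of a mark at a dyad of $Y\setminus Y'$. For $v\notin J$, let $d_v$ count the frozen dyads at $v$.

\emph{Step 1: the event $\mathcal G=\{Y\in\mathcal Y,\ \sum_vd_v^2\leq\kappa n\}$ fails with negligible probability under both $\nu$ and $\nu'$.}
Under $\nu$, condition on $Y$. Under $\nu'$, condition on $Y'$ and take $\lambda_e=2\eta$ on $E_J$. The conditioning network has independent links, so we may assume at most $2.5\eta n$ unusual dyads per agent. In both cases the Poisson domination holds, with $\sum_{e\ni v}\lambda_e\leq C\eta n$.

Call a mark a \emph{root} if its dyad or list meets $J$. The children of a mark at $f\notin E_J$ are the marks with side $f$. Every dyad of $\mathcal C$ is responsive, and every mark on $Y\setminus Y'$ is a root or descends from one. These marks are dominated by a Poisson number of independent, identically distributed branching trees. The mean number of trees is $\vartheta\in[\eta n,\kappa n]$, and the mean number of children is at most $\kappa$. Let $N_v$ count the marks of this forest that involve $v$, so that $d_v\leq(2k+1)N_v$.

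By induction on $t$, the expected number of generation-$t$ marks at $e\notin E_J$ is at most $A\kappa^t\lambda_e/n$. So the expected number of marks at dyads outside $E_J$ containing $v$ is at most $\kappa$. The same bound holds for marks that list $v$: either $v$ is an endpoint of the parent's dyad, or it fills one of $\kappa n$ expected unconstrained list positions. Hence $\E N_v\leq\kappa+\lambda_{jv}+\lambda_{j'v}$, and $\sum_v(\E N_v)^2\leq\kappa n$.

Outside a negligible event there are at most $2\vartheta$ trees, each adds at most $n^{0.1}$ to $\sum_vN_v$, and $\max_vN_v\leq n^{0.2}$. Add the trees one at a time, discarding oversized trees and halting if the last bound fails. Each increment of $\Sigma=\sum_vN_v^2$ is at most $3n^{0.3}$. By Cauchy--Schwarz, its conditional mean is at most $2\sqrt{\Sigma\kappa n}/\vartheta+A$. Azuma's inequality gives $\Sigma\leq4\sqrt{\Sigma\kappa n}+\kappa n+n^{0.9}$ outside a negligible event. Thus $\Sigma\leq\kappa n$.

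It remains to check $Y\in\mathcal Y$ under $\nu'$. An agent $v\notin J$ gains at most $d_v+2=O(\sqrt n)$ unusual dyads. A dyad in $E_J$ can be unusual only if $V_e$ falls in a fixed set of measure at most $2.5\eta$, and these $V_e$ are independent and uniform.

\emph{Step 2: concentration given the frozen dyads.}
Let $\mathcal D$ record $Y$ on $E_J$, the set $\mathcal C$, the rules on $Y\setminus Y'$, and $Y$ on the frozen dyads. The event $\{Y'=y',Y=y\}$ imposes three conditions on disjoint sets of rules:
\begin{itemize}
\item the rules on $y'$ generate $y'$ from the empty network;
\item the rules outside $y$ are false at $y$;
\item the rules on $\mathcal C$ are false at $y'$, and those on $y\setminus y'$ generate $y$ from $y'$.
\end{itemize}
The last condition is decided by $\mathcal D$. Multiply the probabilities of the first two by $W$. Under $\nu$, the conditional law of $Y$ given $\mathcal D$ is then proportional to
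\[
\mu_{\mathcal D}(y)\,e^{\Phi(y')-\Phi(y)}\,\Gamma(y')/\Gamma(y),\qquad\Phi(y)=\sum_ey_e\log g_e(X_e(y)),
\]
where $\mu_{\mathcal D}$ is $\mu$ with the recorded coordinates fixed.

Suppose $\mathcal D$ is compatible with $\mathcal G$. Then $\mu_{\mathcal D}(\mathcal Y)\geq1-\negl$, and $|\log\Gamma(y')-\log\Gamma(y)|\leq\kappa$ on $\mathcal Y$ by Lemma~\ref{lem:gamma}. The function $\Phi$ also satisfies \eqref{eq:second}, and $\Psi(y')-\Psi'(y')$ is constant. So changing an unrecorded dyad $uv$ changes each of $\Phi(y)-\Phi(y')$ and $\Psi(y)-\Psi'(y')$ by at most
\[
b_{uv}=A(1+d_u+d_v)/n,\qquad\text{where}\quad\sum b_{uv}^2\leq A,\quad\max b_{uv}\leq An^{-1/2}.
\]
Each coordinate has variance at most $2\eta$. By Bernstein's martingale bound, both functions, centered under $\mu_{\mathcal D}$, have moment generating function at most $e^{\kappa s^2}$ for $|s|\leq2n^{1/3}$. Hence the law of $Y$ given $\mathcal D$ and $\mathcal G$ has a density of $L^2(\mu_{\mathcal D})$ norm at most $C$. Let $m(\mathcal D)$ be the $\mu_{\mathcal D}$-mean of $\Psi(y)-\Psi'(y')$. Cauchy--Schwarz gives
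\begin{equation}\label{eq:mgf}
\E_\nu\big[e^{s|\Lambda-m(\mathcal D)|};\mathcal G\big]\leq Ce^{\kappa s^2},\qquad0\leq s\leq n^{1/3}.
\end{equation}

\emph{Step 3: the conditional mean.}
Let $y_-=y\setminus E_J$. The difference $\Psi'(y_-)-\Psi'(y')$ is a sum of terms $\partial_e\Psi'$ over $e\in\mathcal C$. Each is evaluated at a network that is $\mu$-distributed off the frozen dyads. By \eqref{eq:second} and \eqref{eq:first}, the total mean is at most $\sum_{e\in\mathcal C}b_e\leq\kappa$ in absolute value.

The difference $\Psi(y)-\Psi'(y_-)$ changes by at most $A/n$ with each dyad outside $E_J$. Releasing the at most $\kappa n$ frozen dyads changes its mean by at most $\kappa$. So, up to $\kappa$, $m(\mathcal D)$ is the $\mu$-mean of $\Psi(y)-\Psi'(y_-)$ given $y$ on $E_J$.

Define $Z\in\mathbb R^4$ by $Z_{i,s}=n^{-1/2}\sum_l(Y_{il}-p_s)$ for $i\in J$ and $s\in\{0,1\}$, where the sum is over $l\notin J$ with $il$ of type $s$. There are three kinds of terms.

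A dyad $e\notin E_J$ contributes $\E[\bar\ell_e(X_e(y_-)+u)-\bar\ell_e(X_e(y_-))]$ for a fixed $u\in[0,2/N]$. This is $O(\kappa/n^2)$, so these dyads contribute $O(\kappa)$ in total.

For $e=il$ with $i\in J$ and $l\notin J$, the conditional mean of $X_e$ is $x_e+u_e+O(1/n)$, and its conditional variance is $O(\eta/n)$. Here $\sqrt n\,u_e$ is a linear function of $Z$ with bounded coefficients, depending only on $i$ and the type of $e$. At most $6\eta n$ of these dyads are unusual, so replacing $X_e$ by $x_e+u_e$ costs $O(\kappa)$ in total. Next,
\[
\ell_e(Y_e,x_e+u_e)=\gamma(Y_e-p_e)u_e+\tfrac12\ell_e''(Y_e,x_e)u_e^2+O(A|u_e|^3),
\]
and $\ell_e''(Y_e,x_e)$ is affine in $Y_e-p_e$.

Finally there is the dyad $jj'$. Summing all terms, on $\mathcal G$,
\begin{equation}\label{eq:mean}
m(\mathcal D)=T(Z)+\ell_{jj'}(Y_{jj'},X_{jj'})+O\big(\kappa+A|Z|^3n^{-1/2}\big)
\end{equation}
for a deterministic quadratic form $T$ with coefficients at most $A$.

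On $\mathcal G$ we have $|Z|\leq C\eta\sqrt n$, so $|m(\mathcal D)|\leq2+A|Z|^2$. In this range, Bernstein's inequality gives $\mu(|Z|>x)\leq Ce^{-cx^2/\eta}$. Together with \eqref{eq:mgf}, this shows $\E_\nu[e^{m|\Lambda|};\mathcal G]\leq C_m$ for each fixed $m$, once $\eta$ is small. Since $d\nu'/d\nu=e^\Lambda$, Step 1 and Markov's inequality prove (i).

\emph{Step 4: expressing $Z$ through the shocks.}
We return to the variables $U$. For $e\in E_J$, put $p^\pm=p_e\pm n^{-0.4}$ and
\[
\varphi_e(u)=(1-p^-)\ind\{u\leq p^-\}+(1-2u)\ind\{p^-<u\leq p^+\}-p^+\ind\{u>p^+\}.
\]
Then $\int_0^1\varphi_e=0$, and $\int_0^q\varphi_e=q(1-q)$ for $q\in[p^-,p^+]$. For such $q$, the conditional mean of $\varphi_e(U_e)$ given $\ind\{U_e\leq q\}=v$ is $v-q$. The conditional variance is at most $Cn^{-0.4}/\eta$. Define $Z^U$ like $Z$, with $\varphi_e(U_e)$ in place of $Y_e-p_e$.

Under $\nu$, outside a negligible event, $Y\in\mathcal Y$, $|Z|\leq n^{0.01}$ and $\max_e|X_e-x_e|\leq n^{-0.49}$. Given such a $Y$, put $q_e=g_e(X_e(Y))$. By Lemma~\ref{lem:gamma}, the shocks on $E_J$ have conditional density at most $\Gamma(Y,E_J)/\Gamma(Y)\leq2$ with respect to independent uniforms on the appropriate sides of the $q_e$. By Bernstein's inequality, outside a negligible event,
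\[
Z^U_{i,s}=Z_{i,s}-n^{-1/2}\sum_l(q_{il}-p_s)+O(n^{-0.19}).
\]
By Taylor's formula, the sum equals $G'(x_s)\sum_l(X_{il}-x_s)+O(n^{0.1})$. Given $Y$ on $E_J$, the sum $\sum_lX_{il}$ is affine in the other links, with coefficients at most $2/N$. Outside a negligible event it is within $n^{0.1}$ of its conditional mean, which is $\sum_l(x_s+u_{il})+O(1)$. Since $G'(x_s)\leq\kappa$, we obtain
\[
Z^U=(I-\mathsf A)Z+O(n^{-0.19})
\]
for a deterministic matrix $\mathsf A$ of norm at most $\kappa$.

Let $\bar Z$ be $(I-\mathsf A)^{-1}Z^U$ with each coordinate clipped at $\pm n^{0.02}$. Define $W''=W'e^{-T(\bar Z)}/\E e^{-T(\bar Z)}$. Under $\nu'$ the shocks on $E_J$ are independent uniforms, so $\nu'(|\bar Z|>x)\leq Ce^{-cx^2/\eta}$. Hence the normalizing constant is $1+O(\kappa)$, and $\nu'\lhd\nu''\lhd\nu'$. By (i) and transitivity, $\nu\lhd\nu''\lhd\nu$.

Outside a $\nu$-negligible event, $T(Z)-T(\bar Z)$ and $\ell_{jj'}$ are $o(1)$. So \eqref{eq:mgf} and \eqref{eq:mean} give the tail bound on $\log(W/W'')$. The bound $n^3$ holds because all probabilities defining $W$ and $W'$ are at least $(\eta/2)^{n^2}$. Changing $U_e$ for $e\in E_J$ changes $\log W''$ by at most $A(|\bar Z|+n^{-1/2})n^{-1/2}$. By \eqref{eq:R1}, this has $L^r(\nu'')$ norm at most $\kappa\sqrt{r/n}$. The same bound follows for $|t''_{e|S}|_\infty$, first under $\nu''$ by conditional expectation and then under $\nu$ by \eqref{eq:R1}.
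\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:row}}]
Order $R$, and let $S_e$ be $S$ together with the elements of $R$ before $e$. Put $\tau_e=|t''_{e|S_e}|_2$ and $\zeta_e=|t_{e|S_e}-t''_{e|S_e}|_2$. By Jensen's inequality, for weights depending on $U_S$,
\[
\sum_Rw_e|t_{e|S}|_2^2\leq2\E_\nu\Big[\sum_Rw_e\tau_e^2\Bigm|U_S\Big]+2\E_\nu\Big[\sum_Rw_e\zeta_e^2\Bigm|U_S\Big].
\]
We have $\sum w_e\tau_e^2\leq(2n\sum\tau_e^4)^{1/2}$. By Lemma~\ref{lem:pair}, this has $L^r$ norm at most $\kappa r(|R|/n)^{1/2}$.

By H\"older's inequality, the second conditional expectation is at most
\begin{equation}\label{eq:holder}
\E_\nu\Big[\sum\zeta_e^2\Bigm|U_S\Big]^{4/5}\,\E_\nu\Big[\Big(n\sum\zeta_e^4\Big)^{1/2}\Bigm|U_S\Big]^{1/5}.
\end{equation}
By Lemmas~\ref{lem:dyad} and~\ref{lem:pair}, the last conditional expectation has $L^r$ norm at most $Ar^3(|R|/n)^{1/2}$.

For densities bounded by $2$, squared $L^2$ distance is at most a constant times relative entropy. The densities here exceed $2$ with negligible probability. By the chain rule, the first conditional expectation in \eqref{eq:holder} is, up to a term of negligible norm, at most $C$ times
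\[
\mathrm{KL}\big(\nu(\cdot\mid U_S)\,\|\,\nu''(\cdot\mid U_S)\big)=\E_\nu[\log(W/W'')\mid U_S]+\log(W''_S/W_S),
\]
where $W_S$ and $W''_S$ are the marginal densities. The first term has norm at most $\kappa\sqrt r$ by Lemma~\ref{lem:pair}(ii). For the second, \eqref{eq:R2} and \eqref{eq:R1} give, for $x>0$,
\[
\nu(W''_S/W_S>e^{2x})\leq\nu''(W''_S/W_S>e^{2x})\leq(1+1/x)\big(Ce^{-x^2/\kappa}+\negl\big).
\]
So its positive part also has norm at most $\kappa\sqrt r$. Thus \eqref{eq:holder} has norm at most $(\kappa\sqrt r)^{4/5}(Ar^3)^{1/5}(|R|/n)^{1/10}\leq\kappa r(|R|/n)^{1/10}$. Neither bound involves the weights, so both apply to the supremum.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:comp}}]
Given $\sigma$ and the order, $U$ has density $W^\sigma D^\sigma$, where $D^\sigma$ is the product of the factors $1+c_s$. Call a function \emph{$\sigma$-relevant} if it is unchanged when shocks move inside their free intervals. Integrating over these intervals, last dyad first, shows that $\E[fD^\sigma]=\E f$ for every such $f$. So, given $\sigma$ and the order, relevant functions have the same law under $Q$ as under $\nu$. They include $Y^\sigma$, $W^\sigma$, $W'$ and all tilts. This proves the first assertion.

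\emph{Step 1: the total compensation at a pair is small.}
Fix $J$, and let $V_J$ be the sum of $|c_0|_2^2+|c_1|_2^2$ over the dyads of $E_J$. At step $t$ of the random order, let $S_t$ be the set already drawn, $n_t$ the number of remaining dyads, and $R_t=E_J\setminus S_t$. Apply \eqref{eq:c} with $K$ the pair \emph{other than} $J$. Before stopping, the weights $w_e=a_K^{-2}$ satisfy $\sum_{R_t}w_e^{10}\leq2Mn$. By Jensen's inequality, the conditional mean of the next increment of $V_J$ is at most
\[
CMn_t^{-1}\,\E_Q\big[\Xi^\sigma(S_t,R_t)\mid\mathcal F_t\big].
\]
Outside a negligible set of orders, $|R_t|/n\leq Cn_t/n^2+n^{-0.9}$ for all $t$. By Lemma~\ref{lem:row} and Minkowski's inequality, the sum $\widehat V_J$ of these conditional means has $L^r(Q)$ norm at most
\[
\kappa Mr\sum_tn_t^{-1}\big(n_t/n^2+n^{-0.9}\big)^{1/10}+\negl\leq\kappa Mr .
\]
The increments of $V_J$ are at most $n^{-1/2}$, so $\exp\{\sqrt n(V_J-2\widehat V_J)\}$ has mean at most one. Therefore
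\begin{equation}\label{eq:V}
Q(V_J>v)\leq Ce^{-v/(\kappa M)}+\negl .
\end{equation}

\emph{Step 2: the shocks say little about the orientation of $J$.}
Keep $\sigma$ and the order uniform. Let $Q,Q_1,Q_2,Q_3$ be the joint laws under which $U$ has conditional density
\[
W^\sigma D^\sigma,\qquad W'D^\sigma,\qquad W'D^{\sigma^J},\qquad W^{\sigma^J}D^{\sigma^J},
\]
respectively. Lemma~\ref{lem:pair}(i) gives $Q\lhd Q_1\lhd Q$ and $Q_2\lhd Q_3$. By \eqref{eq:R1}, the bound \eqref{eq:V} also holds under $Q_1$.

The ratio $dQ_1/dQ_2$ is the product of $(1+c_s)/(1+c_{1-s})$ over $E_J$. Under $Q_1$ these shocks have conditional density $1+c_s$, and
\[
\int_0^1(1+c_s)^{1+2m}(1+c_{1-s})^{-2m}\leq\exp\{C_m(|c_0|_2^2+|c_1|_2^2)\}.
\]
So $(dQ_1/dQ_2)^{2m}e^{-C_mV_J}$ has $Q_1$-mean at most one, and
\[
Q_1(dQ_1/dQ_2>x)\leq x^{-m}+Q_1(C_mV_J>m\log x).
\]
Once $\eta$ is small relative to $M$ and $m$, this is at most $Cx^{-m}+\negl$. Hence $Q_1\lhd Q_2$ and so $Q\lhd Q_3$, with constants that do not depend on $M$.

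\emph{Step 3: stopping is unlikely.}
The density of $Q$ with respect to $Q_3$, given $\sigma$ and $\mathcal F_t$, is $\pi_t(\sigma)/\pi_t(\sigma^J)$. Let $O_J$ be its supremum over $t$, clipped to $[1,n]$. By Step 2 and \eqref{eq:R2}, $\E_QO_J^{20}\leq C$. At every time,
\[
a_J+1/n\geq\E_Q[1/O_J\mid\mathcal F_t]\geq\E_Q[O_J^{20}\mid\mathcal F_t]^{-1/20}.
\]
By Doob's inequality, with probability at least $1-C/M$, the martingale $\frac2n\sum_J\E_Q[O_J^{20}\mid\mathcal F_t]$ never exceeds $2^{-20}M$. On that event the right side above exceeds $2/n$, so $a_J^{-20}\leq2^{20}\E_Q[O_J^{20}\mid\mathcal F_t]$. The first condition in \eqref{eq:stop} then never occurs. The second has negligible probability by Lemma~\ref{lem:dyad}.

\emph{Step 4: conclusion.}
Replace the shocks drawn in the random order after stopping by independent uniforms. This changes $Q_U$ by at most $C/M+\negl$ in total variation. In the resulting law, every shock is uniform given the past, except on the $n/2$ dyads inside pairs. By Lemma~\ref{lem:dyad}, each of these contributes at most $\E|\bar t|_2^2\leq\kappa/n$ to the relative entropy with respect to $\Prob$. Pinsker's inequality completes the proof.
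\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Choose $M$, and then $\eta_0$, so that the bound in Lemma~\ref{lem:comp} is at most $\delta/2$. Under the mechanism of Section~\ref{sub:comp}, the law of $(\sigma,U)$ is within $\delta/2$ of $Q$. Couple it with a $Q$-distributed pair so that the two agree with probability at least $1-\delta/2$.

Under $Q$, the network $Y^\sigma$ has conditional law $\mu_\sigma$. So $\max_e|X_e(Y^\sigma)-x_e|\leq n^{-0.49}$ with probability tending to one. In this range there are $O(n^{0.51})$ multiples $x$ of $1/N$, and $|g_e(x)-G(x)|=O(n^{-2.94})$ by Lemma~\ref{lem:g}. The $\Prob$-probability that some $U_e$ falls in one of these gaps, for either type, is $O(n^{2+0.51-2.94})\to0$. Off these events, $Y^\sigma$ solves the homogeneous game and is selected.

The law of the selected network is therefore within $\delta/2+o(1)$ of the average of $\mu_\sigma$ over splits that separate the pairs. Draw the pairing uniformly, using the randomization device. This average becomes $\mathsf B_n(p_0,p_1)$.
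\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:lim}}]
The probability of any event differs by at most $\delta$ between the two laws in Theorem~\ref{thm:main}. Apply this to rejection for (i), to coverage of $\gamma$ for (ii), and to the event that the estimate exceeds $\gamma/2$ for (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exo}}]
Let $y^\pm_e=\ind\{U_e\leq p_e\pm\eta/2\}$. With probability tending to one, $X_e(y^\pm)=x_e+O(\eta)$ for all $e$, so $G(X_e(y^\pm))=p_e+O(\gamma\eta^2)$. Best responses then map the order interval $[y^-,y^+]$ into itself, and Tarski's theorem gives an equilibrium in it. This interval lies in $\mathcal Y_\sigma$ with probability tending to one.

Under $\mu_\sigma$, the mean of $-\Psi$ is the sum of the expected relative entropies between Bernoulli laws with means $p_e$ and $g_e(X_e)$. Since $g_e'\geq c\eta$ and $\mathrm{Var}(X_e)\geq c\eta/n$, it is at least $3c_\eta n$ for some $c_\eta>0$. By Efron--Stein and \eqref{eq:first}, $\mathrm{Var}(\Psi)\leq An$. Also $L/L^g\to1$ on networks with $\max_e|X_e-x_e|\leq n^{-0.49}$. So the set
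\[
\mathcal T_\sigma=\{y\in\mathcal Y_\sigma:\ L(y;\theta_0)\leq e^{-c_\eta n}\mu_\sigma(y)\}
\]
has $\mu_\sigma$-probability tending to one. The blockmodel therefore concentrates on $\bigcup_{\sigma'}\mathcal T_{\sigma'}$.

If $\sigma'\neq\pm\sigma$, some agent has at least $n/2$ dyads whose types differ, so $\mathcal Y_\sigma\cap\mathcal Y_{\sigma'}=\varnothing$. As $\sigma$ is independent of $U$, the bound \eqref{eq:upper} holds given $\sigma$. Hence $\Prob(Y\in\bigcup_{\sigma'}\mathcal T_{\sigma'})\leq\Prob(Y\notin\mathcal Y_\sigma)+e^{-c_\eta n}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:valid}}]
By \eqref{eq:upper}, the networks with $L(y;\theta_0)<\alpha\Pi(y)$ have total probability at most $\alpha\sum_y\Pi(y)=\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:seq}}]
Fix a dyad. Each value of $m$ has probability at most $2/n$. Given $m$, the preceding agents are a uniform sample of the other $N$. The unclipped sample average has mean $X_e\leq B$ and variance at most $B/(m\rho^2)$. For $m\geq m_0$, Chernoff's bound shows that it exceeds $2B$ with probability at most $n^{-10}$. Hence
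\[
|\E_\omega\widetilde X_e-X_e|\leq n^{-9},\qquad\E_\omega(\widetilde X_e-X_e)^2\leq C\log n/(n\rho^2).
\]
As a function of the index, the log-likelihood of a dyad has first derivative at most $1$ in absolute value. Its second derivative is at least $-C\rho$ on the relevant range. Summing Taylor's formula over dyads gives $\E_\omega\log\Pi_{\theta,\omega}\geq\log L-C\gamma^2n\log n/\rho-1$. Apply Jensen's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:disp}}]
Put $d=n\rho$. By \eqref{eq:upper} and Lemma~\ref{lem:seq}, every $\mathcal E\subset\mathcal S$ satisfies $\Prob(Y\in\mathcal E)\leq e^{Cn\log n/\rho}\max_\omega\Pi_{\theta_0,\omega}(\mathcal E)$. Both $n\log n/\rho$ and $\log|\mathcal N|$ are $o(nd)$. By a union bound over $\mathcal N$, it suffices to show, for fixed $\omega$ and any fixed array $v$, that
\[
\Pi_{\theta_0,\omega}\Big(\sum_{ij}\Big(\sum_ly_{il}y_{jl}-v_{ij}\Big)^2\leq cnd^2\Big)\leq e^{-cnd}.
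\]
Number the agents according to $\omega$. For $i\leq n/2$, let $r_i$ be the vector of $i$'s links to the last $\lfloor n/2\rfloor$ agents. Condition on the links of earlier agents and on $i$'s other links. The entries of $r_i$ are then independent, with means and variances of order $\rho$. The expected squared distance from $r_i$ to a given affine subspace of codimension at least $n/20$ is thus at least $cd$.

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $s$ with probability at most $4e^{-s^2/4}$ (Talagrand, 1995). So, except with conditional probability $e^{-cd}$, this squared distance is at least $cd$ and $|r_i|^2\leq Cd$.

Apply this to the first quarter of the agents, with the span of the earlier vectors as the subspace. Except with probability $2^ne^{-cnd}$, it succeeds for some $n'\geq n/8$ of them. Their vectors form a matrix $\mathsf R$ with $\det(\mathsf R\mathsf R')\geq(cd)^{n'}$ and $\mathrm{tr}(\mathsf R\mathsf R')\leq Cdn'$. By the arithmetic--geometric mean inequality, at least $n/20$ eigenvalues of $\mathsf R\mathsf R'$ exceed $cd$.

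For $i$ in the second quarter, the common-friend counts with these agents equal $\mathsf Rr_i$ plus terms fixed by the conditioning. Their squared distance from $v$ is at least $cd$ times the squared distance from $r_i$ to an affine subspace of codimension at least $n/20$. It therefore exceeds $cd^2$, except with conditional probability $e^{-cd}$. Except with probability $2^ne^{-cnd}$, this holds for at least $n/8$ such agents. Since $d\to\infty$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sign}}]
Write $l(\theta)=\log L(Y;\theta)-\log\Pi(Y)$, which is concave in $\theta$. By Theorem~\ref{thm:valid} with $\alpha=1/n$, we have $l(\theta_0)\geq-\log n$ with probability tending to one. Work on this event and that of Lemma~\ref{lem:disp}, with $Y\in\mathcal S$.

Suppose the confidence set contains a point with $\gamma\gamma_0\leq0$. The segment from that point to $\theta_0$ contains some $\theta'=(h',0)$. By concavity, $l(\theta')\geq-\log n$ for large $n$. Let $\theta_u=(1-u)\theta'+u\theta_0$, whose strategic coefficient is $u\gamma_0$. By Lemma~\ref{lem:disp},
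\[
\frac{d^2}{du^2}l(\theta_u)\leq-c\rho\sum_e(\gamma_0X_e+h_{0,e}-h'_e)^2\leq-cn/\rho .
\]
So $l(\theta_u)\geq cun/\rho-\log n$ for $u\leq1/2$. Lemma~\ref{lem:seq}, applied at the nearest point of $\mathcal N$, gives
\[
l(\theta_u)\leq Cu^2n\log n/\rho+\log|\mathcal N|+C .
\]
Take $u$ to be a small multiple of $1/\log n$. The two bounds imply $cn/(\rho\log n)\leq2H_n+C\log n$, which contradicts \eqref{eq:rates} for large $n$.
\end{proof}

\end{document}
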